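\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\bfseries Monotone Pairs for Linear Complementarity Problems:\\ Construction of Kernels and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
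\noindent A non-monotone inclusion $0\in F(x)$ becomes accessible to proximal methods once one knows a suitable kernel $v$ for which the pair $(F,v)$ is monotone. We determine how far such kernels, linear or not, can be designed for linear complementarity problems. If some Lipschitz kernel makes the pair strongly monotone, then a piecewise linear one does, and a sequence of semidefinite programs finds it. However, no algorithm decides whether a continuous injective kernel exists, even for integer $P$-matrices of one fixed order. In particular, it is undecidable whether a linear complementarity problem becomes monotone after a change of variables. Two examples show that nonlinear kernels are needed already in dimension three, and that their existence has no semialgebraic criterion.
\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 90C33, 90C22, 03D35.

\section{Introduction}

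\emph{Monotonicity of pairs}, due to Adly, Cojocaru and Le \cite{acl}, is a tool for solving an inclusion $0\in F(x)$ whose operator is not monotone. One looks for a mapping $v$, the \emph{kernel}, whose increments have nonnegative inner products with those of $F$. The warped resolvent $(\gamma F+v)^{-1}\circ v$ of B\`ui and Combettes \cite{bc} then gives a Generalized Proximal Point Algorithm $(\mathbf{GPPA})$ \cite{LDT}, which has inertial, inexact and splitting variants \cite{LMT,LMoT,LMT2}. If $v$ is a homeomorphism, the hypothesis says that $F=T\circ v$ with $T$ monotone. Related notions of hidden monotonicity are used for games \cite{Sakos}.

These methods need the kernel as an input. Le, Mazgouri and Th\'era \cite{LMT} singled out its construction as a central open problem. They found invertible linear kernels for singular matrices, and local linear kernels for $C^1$ mappings near a regular point. The related question of finding an inner product in which an operator is monotone is studied in \cite{QWC}. To our knowledge, no method is known that finds a nonlinear kernel when the linear ones fail, and no limit on such methods has been proved.

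An injective single-valued operator is its own kernel, so the question of existence is mainly one about set-valued operators. We consider the operator obtained by adding sign constraints to a linear equation:
\begin{equation}\label{main}
0\in F_M(x):=Mx+q+N_{\R^n_+}(x),
\end{equation}
where $N_{\R^n_+}$ is the normal cone to the orthant. This is the linear complementarity problem $0\le x\perp Mx+q\ge0$ \cite{CPS}. A linear kernel for \eqref{main} must be diagonal, so that strong monotonicity of the pair reduces to the classical diagonal stability of $M$ \cite{BBP}. Nonlinear kernels reach further (Example~\ref{ex1}).

Our first contribution is a complete construction in the strongly monotone case. We prove that the following scheme stops if and only if \emph{some} Lipschitz mapping $v$ makes $(F_M,v)$ strongly monotone (Theorem~\ref{t:complete}).

\medskip\hrule\vspace{2mm}
\noindent{\bf PLKS (Piecewise Linear Kernel Search)}
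\vspace{2mm}\hrule\vspace{2mm}
\noindent{\bf Initialization:} Given $M\in\R^{n\times n}$, set $\nu:=0$.
\begin{itemize}
\item {\bf Step 1.} Cut $\R^n_+$ into closed $n$-dimensional cones $\sigma$ by the hyperplanes $a^\perp$ with $a\in\mathbb Z^n$ and $0<\|a\|_\infty\le\nu$. Look for matrices $X_\sigma$ such that $M^\top X_\sigma+X_\sigma^\top M\succ0$ and, for all cones $\sigma,\tau$ and all $x\in\sigma$,
\[
X_\sigma x\ge0,\qquad (X_\sigma x)_i=0\ \text{ if }x_i=0,\qquad X_\sigma x=X_\tau x\ \text{ if }x\in\tau .
\]
It suffices to impose these conditions on extreme rays, so this is a semidefinite program.
\item {\bf Step 2.} If it is feasible, return $v(x):=X_\sigma x$ for $x\in\sigma$. Otherwise increase $\nu$ by one and repeat Step~1.
\end{itemize}
\hrule\medskip

Our second and main contribution shows that neither this scheme nor any other can also recognize all the negative instances (Theorem~\ref{t:main}). From a Turing machine we compute an integer $P$-matrix $M$ of fixed order. If the machine halts from every configuration, a bi-Lipschitz kernel makes $(F_M,v)$ strongly monotone. If it does not, no continuous injective $v$ makes the pair even monotone. Hence \emph{hidden monotonicity of linear complementarity problems is undecidable}. With one more variable, undecidability persists when only $\gamma F_M+v$, and not $v$, is required to be injective.

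This contrasts with the classical matrix classes of complementarity theory. Recognizing them can be hard, as it is for $P$-matrices \cite{Coxson}, but they are defined by first-order formulas over the reals and so are decidable. Nor does the difficulty come from ill-posedness: for a $P$-matrix, \eqref{main} has exactly one solution for every $q$.

The undecidable problem that we start from is Hooper's \cite{Hooper}, whose use for piecewise affine dynamics is well established \cite{BBKT,Kari}. The new step is to encode such dynamics in the faces of an orthant, so that kernels correspond to Lyapunov functions. Our obstruction is analogous to the equilibrium stresses that prevent expansive motions of linkages \cite{CDR}. The scheme $(\mathbf{PLKS})$ is in the spirit of the computation of piecewise affine Lyapunov functions \cite{GH}.

Section~2 collects definitions and elementary properties of kernels. Section~3 proves that $(\mathbf{PLKS})$ is complete, and Section~4 proves undecidability. Section~5 gives two examples, and Section~6 lists what remains open.

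\section{Mathematical Background and Notations}

Vectors carry the Euclidean norm and matrices the operator norm, with closed unit ball $\mathbb B$. We write $\one$ for a vector of ones, $x=x_+-x_-$ for the decomposition into positive and negative parts, and $\Delta_d=\{x\in\R^d_+:\ip\one x=1\}$. A matrix is \emph{stochastic} if its columns lie in $\Delta_d$. \emph{Homogeneous} means positively homogeneous of degree one. An \emph{open face} of $\R^n_+$ consists of its points with a given support. A set-valued operator is \emph{injective} if distinct points have disjoint images. The letter $C$ denotes constants that may change from line to line.

A square matrix $M$ is a \emph{$P$-matrix} if its principal minors are positive. Equivalently, no $x\ne0$ satisfies $x_i(Mx)_i\le0$ for all $i$; see \cite[Section~3.3]{CPS}.

The pair $(F,v)$ is \emph{monotone with modulus} $\beta\ge0$ if
\[
\ip{f-f'}{v(x)-v(x')}\ge\beta\|x-x'\|^2\qquad\text{whenever } f\in F(x),\ f'\in F(x').
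\]
It is \emph{monotone} if this holds with $\beta=0$, and \emph{strongly monotone} if it holds with some $\beta>0$. For $F=F_M$, only the values of $v$ on $\R^n_+$ matter. Neither $q$ nor a constant added to $v$ plays a role.

\begin{definition}
A \emph{kernel} of $M$ is a continuous mapping $v:\R^n_+\to\R^n$ with $v(0)=0$ such that $(F_M,v)$ is monotone. It is a \emph{strong kernel} if it is Lipschitz and the pair is strongly monotone.

For $I\subset\{1,\dots,n\}$, a mapping $u$ from a subset of $\R^I_+$ to $\R^n$ is \emph{tangent} if $u_i(x)=0$ whenever $i\in I$ and $x_i=0$.
\end{definition}

\begin{lemma}\label{l:basic}
Let $v:\R^n_+\to\R^n$ with $v(0)=0$. Then $(F_M,v)$ is monotone with modulus $\beta$ if and only if $v$ is tangent, $v\ge0$, and
\begin{equation}\label{pair}
\ip{M(x-x')}{v(x)-v(x')}\ge\beta\|x-x'\|^2\qquad(x,x'\in\R^n_+).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the pair is monotone with modulus $\beta$. Zero normal vectors give \eqref{pair}. If $x_i=0$, then $-te_i$ is normal at $x$, and letting $t\to\infty$ gives $v_i(x)\le v_i(x')$ for every $x'$. The choices $x=0$ and $x'=0$ show that $v$ is nonnegative and tangent. Conversely, these two properties give $\ip f{v(x)}=0\ge\ip f{v(x')}$ for every normal vector $f$ at $x$. Thus normal vectors can only increase the left side of \eqref{pair}.
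\end{proof}

\begin{lemma}\label{l:homeo}
Suppose that $M$ has a strong kernel $v_0$. Let $v_1$ be any tangent Lipschitz mapping satisfying \eqref{pair} with some $\beta>0$. Then $v_1$ is a bi-Lipschitz homeomorphism of $\R^n_+$ that maps each open face onto itself. In particular, $v_1$ is a strong kernel.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, the mapping $v_t=(1-t)v_0+tv_1$ is tangent, and \eqref{pair} gives $\|v_t(x)-v_t(x')\|\ge c\|x-x'\|$ with $c>0$. We show that $v_t(\Phi)=\Phi$ for all $t$ by induction on the dimension of the open face $\Phi$. This is clear for $\Phi=\{0\}$.

By induction, $v_t$ maps the relative boundary $\partial\Phi$ onto itself. By injectivity, the connected set $\bigcup_tv_t(\Phi)$ lies in $\operatorname{span}\Phi\setminus\partial\Phi$. It meets $\Phi$ because $v_0\ge0$, so it lies in $\Phi$. Now $v_t(\Phi)$ is open in $\Phi$ by invariance of domain, and it is closed in $\Phi$ because $v_t(\overline\Phi)$ is closed. Hence $v_t(\Phi)=\Phi$.
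\end{proof}

\begin{remark}\label{r:warped}
Let a kernel $v$ be bi-Lipschitz and map each open face onto itself, as every strong kernel does. The formula $v(x)=v(x_+)-x_-$ extends it to a bi-Lipschitz homeomorphism of $\R^n$. The operator
\[
T:=F_M\circ v^{-1}=Mv^{-1}+q+N_{\R^n_+}
\]
is the sum of a continuous monotone mapping on a closed convex set and the normal cone of that set, so it is maximally monotone \cite{Rock}. Hence $\gamma F_M+v=(\gamma T+\Id)\circ v$ is injective and onto for every $\gamma>0$, and the warped resolvent equals $v^{-1}\circ(\Id+\gamma T)^{-1}\circ v$. For a strong kernel, $T$ is strongly monotone, and $(\mathbf{GPPA})$ converges linearly for every $q$.
\end{remark}

We use Kirszbraun's theorem: a Lipschitz mapping from a subset of $\R^m$ to $\R^m$ extends to $\R^m$ with the same constant. We also need the following result. A Turing machine is \emph{mortal} if it halts from every state and every content of its two-sided infinite tape. Otherwise it is \emph{immortal}.

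\begin{theorem}[Hooper \cite{Hooper}]\label{t:hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{theorem}

\section{Constructing Kernels by Semidefinite Programming}

A strong kernel cannot simply be smoothed. If it were differentiable at the origin, its derivative there would be a linear strong kernel. We therefore need an approximation that keeps conical singularities along the faces.

\subsection{Piecewise Affine Approximation}

A continuous mapping is called \emph{piecewise affine} (\emph{piecewise smooth}) if its domain is a finite union of rational polyhedra on each of which it is affine (smooth up to the boundary).

Let $u:\R^I_+\to\R^n$ be Lipschitz. We put $\partial_\eps u(x)=\mathcal C+\eps\mathbb B$, where $\mathcal C$ is the smallest closed convex set containing $Du(x')$ for almost every $x'$ with $\|x'-x\|<\eps$. An \emph{$\eps$-approximation} of $u$ on a set $Q$ is a tangent Lipschitz mapping $\tilde u$ such that
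\[
\|\tilde u(x)-u(x)\|\le\eps\quad\text{and}\quad D\tilde u(x)\in\partial_\eps u(x)\qquad\text{for almost every }x\in Q .
\]
Approximations of this type, without boundary conditions, are studied in \cite{CR}. We use three elementary facts.
\begin{enumerate}[(F1)]
\item A piecewise smooth mapping on a polytope is the limit, in the Lipschitz norm, of piecewise affine interpolants. Indeed, triangulate the pieces compatibly and take uniform edgewise subdivisions. Interpolation preserves tangency.
\item Let $(\chi_i)$ be a fixed finite Lipschitz partition of unity, and let $u^i$ be an $\eta$-approximation of $u$ on the support of $\chi_i$. Then $\sum\chi_iu^i$ is a $C\eta$-approximation, since its derivative is $\sum\chi_iDu^i+\sum(u^i-u)\nabla\chi_i^\top$.
\item If $u'$ is an $\eta'$-approximation of $u$ on $\R^I_+$, every $\eta$-approximation of $u'$ is an $(\eta+\eta')$-approximation of $u$.
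\end{enumerate}

\begin{lemma}\label{l:approx}
Let $u:\R^I_+\to\R^n$ be tangent and Lipschitz, and let $\eps>0$.
\begin{enumerate}[(a)]
\item If $Du$ lies in a compact convex set $\mathcal K$ almost everywhere near $0$, there is a tangent, homogeneous, piecewise affine $g:\R^I_+\to\R^n$ with $Dg\in\mathcal K+\eps\mathbb B$ almost everywhere.
\item On every cube $Q=[0,b]^I$ with $b\in\mathbb N$, the mapping $u$ has a piecewise affine $\eps$-approximation.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both assertions by induction on $|I|$, the case $I=\varnothing$ being trivial. Below, $\eta>0$ is small and $C$ does not depend on it.

(a) The mappings
\[
x\mapsto\frac1S\int_S^{2S}e^s\bigl(u(e^{-s}x)-u(0)\bigr)\,ds
\]
are tangent and uniformly Lipschitz. On a given bounded set, their derivatives lie in $\mathcal K$ for large $S$, and they commute with a given dilation up to $O(1/S)$. A locally uniform limit along a sequence $S\to\infty$ is tangent and homogeneous. Its derivative lies in $\mathcal K$, since $\mathcal K$ is closed and convex. We may thus assume that $u$ is homogeneous.

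Fix $i\in I$. On the cone $\Gamma_i=\{x\in\R^I_+:x_i\ge\ip\one x/(2|I|)\}$ write $x=(tz,t)$, with $t=x_i$ and $z\in[0,2|I|]^{I\setminus\{i\}}$. Then $u(x)=t\,u^i(z)$ with $u^i=u(\cdot,1)$, and
\begin{equation}\label{cone}
Du(x)=\bigl(Du^i(z),\ u^i(z)-Du^i(z)z\bigr).
\end{equation}
By induction, $u^i$ has a piecewise affine $\eta$-approximation $\tilde u^i$ on this cube. Put $g^i(x)=t\,\tilde u^i(z)$. Then $\|g^i(x)-u(x)\|\le\eta\|x\|$. The right side of \eqref{cone} is affine in $Du^i(z)$ and Lipschitz in the other data, so $Dg^i\in\mathcal K+C\eta\mathbb B$.

Let $(\chi_i)$ be the partition of unity proportional to the functions $(x_i-\ip\one x/(2|I|))_+$. Since $\|\nabla\chi_i(x)\|\le C/\|x\|$, the formula in (F2) shows that the tangent homogeneous mapping $\sum\chi_ig^i$ has derivative in $\mathcal K+C\eta\mathbb B$. Apply (F1) to its restriction to the unit simplex, and extend the interpolant homogeneously. For small $\eta$ this gives $g$.

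(b) We first modify $u$ near the origin. By (a), there is a tangent, homogeneous, piecewise affine $g$ with $Dg\in\partial_{2\eta}u(0)$. Put
\[
\chi(x)=\min\bigl\{1,\eta\,(\log(\eta/\|x\|))_+\bigr\},\qquad u'=\chi\,(u(0)+g)+(1-\chi)u .
\]
The function $\chi$ equals $1$ near $0$ and vanishes for $\|x\|\ge\eta$. Moreover, $\|\nabla\chi(x)\|\le\eta/\|x\|$ and $\|u(0)+g(x)-u(x)\|\le C\|x\|$. Hence $u'$ is a $C\eta$-approximation of $u$ on $\R^I_+$. By (F3), we may assume that $u$ is piecewise affine on $[0,2r]^I$ for some small rational $r>0$.

Use the partition of unity proportional to $(2r-\max_ix_i)_+$ and the functions $(x_i-r)_+$. By (F1) and (F2), it remains to find arbitrarily good piecewise smooth approximations on each set $Q\cap\{x_i\ge r\}$. There we write $x=(z,t)$ with $t=x_i$, and put
\[
\bar u(z,t)=\frac1\eta\int_t^{t+\eta}u(z,s)\,ds .
\]
Then $\|\bar u-u\|\le C\eta$, and $\partial_t\bar u$ is Lipschitz. For each $t$, the slice $\bar u(\cdot,t)$ is tangent, and $(D_z\bar u,\partial_t\bar u)(z,t)\in\partial_{2\eta}u(z,t)$ for almost every $z$.

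Take a uniform rational grid of mesh $\delta$ in $[r,b]$. At each grid value of $t$, choose by induction a piecewise affine $\delta^2$-approximation of $\bar u(\cdot,t)$. Linear interpolation in $t$ gives a tangent piecewise smooth mapping $\tilde u$. For fixed $\eta$,
\[
\tilde u=\bar u+O(\delta),\qquad \partial_t\tilde u=\partial_t\bar u+O(\delta).
\]
Also, $D_z\tilde u(x)$ lies within $\delta^2$ of the closed convex hull of the values $D_z\bar u(x')$, where $x'$ is on one of the two neighboring slices and $\|x'-x\|\le2\delta$. At these points, $\partial_t\bar u(x')=\partial_t\tilde u(x)+O(\delta)$. Thus $D\tilde u(x)\in\partial_{C\eta}u(x)$ when $\delta$ is small enough, as required.
\end{proof}

\subsection{Completeness of the Search}

\begin{theorem}\label{t:complete}
For every $M\in\R^{n\times n}$, the following are equivalent:
\begin{enumerate}[(i)]
\item $M$ has a strong kernel;
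\item the program in $(\mathbf{PLKS})$ is feasible for some $\nu$;
\item $M$ has a homogeneous piecewise affine strong kernel with rational coefficients.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v$ be a strong kernel with modulus $\beta$ and Lipschitz constant $L$. Almost everywhere, $Dv$ belongs to the compact convex set
\[
\mathcal K=\{X:\|X\|\le L,\ M^\top X+X^\top M\succeq2\beta\Id\}.
\]
Lemma~\ref{l:approx}(a) gives a tangent, homogeneous, piecewise affine $g$ whose derivatives satisfy $M^\top X+X^\top M\succeq\beta\Id$. Integration along segments gives \eqref{pair} for $g$ with modulus $\beta/2$. Hence $g\ge0$ by Lemma~\ref{l:homeo}. The pieces of $g$ are rational cones, so for large $\nu$ it is linear on each cone of Step~1. This proves (ii).

The feasible set in Step~1 is the intersection of a rational polyhedron with an open set. If it is nonempty, it has a rational point. By integration and Lemma~\ref{l:basic}, that point defines a strong kernel. Thus (ii) implies (iii), which implies (i).
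\end{proof}

\section{Undecidability of the Existence of Kernels}

The convergence theory in \cite{LMT} rests on two hypotheses. We state them for a constant step size, with ``linear'' weakened to ``continuous''.

\medskip
\noindent\textbf{Assumption A}: For some continuous $v:\R^n\to\R^n$ and some $\gamma>0$, the pair $(F,v)$ is monotone, $\gamma F+v$ is injective, and $\ran v\subset\ran(\gamma F+v)$.

\noindent\textbf{Assumption A$'$}: The same holds with $(F,v)$ strongly monotone.

\subsection{From Turing Machines to Stochastic Matrices}

A \emph{system} is a list $(A_l,B_l)_{l=1}^k$ of pairs of stochastic $d\times d$ matrices, with each $A_l$ invertible. Its \emph{moves} are $A_l\zeta\mapsto B_l\zeta$, for any $l$ and any $\zeta\in\Delta_d$. The system is \emph{mortal} if there is no infinite sequence of consecutive moves, and \emph{immortal} otherwise.

The stack encoding in the next proof is standard \cite{BBKT,Kari}. We add a stored program in order to keep $k$ fixed.

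\begin{lemma}\label{l:tm}
From a Turing machine one can compute a rational system with $d=6$ and $k=2280$ that is mortal if and only if the machine is mortal.
\end{lemma}

\begin{proof}
Regard $y\in[0,1]$ as a stack over the letters $0,\dots,c-1$, where $c\ge2$. Pushing $a$ is the map $y\mapsto(y+2a)/(2c-1)$, and popping $a$ is its inverse, defined on its image. These images are disjoint intervals. Thus each $y$ determines a finite or infinite word, on which pushing and popping act in the usual way. Every word occurs, and finite words are represented by rational numbers.

Code the states and symbols of the machine by binary blocks of equal length. Let a binary stack $y_1$ hold the left part of the tape. Let $y_2$ hold the state, the scanned symbol and the right part. A transition, together with the symbol to the left of the head if it moves left, is executed by a nonempty word in the eight push and pop operations. Call these words $\omega_1,\dots,\omega_r$, where we may assume $r\ge1$. The machine is immortal if and only if some infinite concatenation of them can be executed from some $(y_1,y_2)$. For the ``if'' part, note that the initial blocks that are ever popped are valid codes, and fill the other tape cells arbitrarily.

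Put $\omega=\#\omega_1\#\cdots\#\omega_r\#$, a word over nine letters. Add a stack $y_3$ over these letters, a clock $y_4$, and a flag $y_5$. The flag is \emph{idle} on $[0,\frac13]$ and \emph{active} on $[\frac23,1]$. Allow the following $9+1+8+1=19$ rules on $[0,1]^5$.
\begin{enumerate}
\item If idle, pop any letter from $y_3$.
\item If idle, pop $\#$ from $y_3$ and set $y_5=1$.
\item If active, pop an operation from $y_3$ and perform it on $(y_1,y_2)$.
\item If active and $\#$ is on top of $y_3$, set $y_3$ to a fixed rational code of $\omega$, and set $y_4=y_5=0$.
\end{enumerate}
The rules of the first three kinds also require $y_4\le1-1/|\omega|$ and add $1/|\omega|$ to $y_4$. An infinite run therefore uses rule~4 infinitely often. Between two consecutive uses it executes exactly one $\omega_i$, and any executable $\omega_i$ can be chosen. So an infinite run exists exactly when the machine is immortal.

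Each rule is a rational affine map from a five-dimensional rational box into $[0,1]^5$. Cut each box into $5!$ simplices, and embed $[0,1]^5$ in $\Delta_6$ by $y\mapsto(y/5,\,1-\ip\one y/5)$. For each of the $19\cdot5!=2280$ simplices, let the columns of $A_l$ be its vertices and let the columns of $B_l$ be their images.
\end{proof}

\subsection{The Complementarity Problem Associated with a System}

Fix a system. Consider the directed graph with vertex set $J=\{0\}\cup\{l,l':1\le l\le k\}$ and arcs $0\to l\to l'\to0$. Two distinct vertices are \emph{far} if no arc joins them. Give each vertex $j$ an entry matrix $E_j$ and an exit matrix $O_j$:
\[
(E_0,O_0)=(\Id,\Id),\qquad(E_l,O_l)=(A_l,\Id),\qquad(E_{l'},O_{l'})=(\Id,B_l).
\]

Let $m=d|J|$, and write $h\in\R^m$ in blocks $h^j\in\R^d$. Let $\iota_j:\R^d\to\R^m$ be the inclusion of block $j$. The sets $W_j=\iota_j\Delta_d$ are disjoint faces of $\Delta_m$. On $W=\bigcup_jW_j$ define the compact relation
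\[
R=\{(\iota_j\xi,\iota_i\eta):\ j\to i,\ \ \xi,\eta\in\Delta_d,\ \ O_j\xi=E_i\eta\}.
\]
An \emph{$R$-path} is a sequence with $(p_s,p_{s+1})\in R$ for all $s$. A passage around a triangle $0\to l\to l'\to0$ is one move. Hence the system is immortal if and only if there is an infinite $R$-path.

Define linear maps $D_j^\pm:\R^m\to\R^d$ and subspaces $Z_j,U_j\subset\R^m$ by
\begin{gather*}
D_j^+h=\tfrac12O_jh^j+\sum_{i:\,j\to i}E_ih^i,\qquad D_j^-h=\tfrac12E_jh^j+\sum_{i:\,i\to j}O_ih^i,\\
Z_j=\{h:\ D_j^+h=D_j^-h=0,\ \ h^i=0\text{ for all $i$ far from $j$}\},\qquad U_j=Z_j^\perp .
\end{gather*}
Let $f_j\in U_j$ be the indicator vector of the blocks far from $j$.

\begin{lemma}\label{l:Z}
\begin{enumerate}[(a)]
\item If $p^-,p,p^+$ is an $R$-path and $p\in W_j$, then $p^+-2p+p^-\in Z_j$.
\item $Z_j\cap\ran\iota_j=\{0\}$, and $Z_i\cap Z_j=\{0\}$ for $i\ne j$.
\item $\one\in U_j$ for every $j$.
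\end{enumerate}
\end{lemma}

\begin{proof}
No vertex is both a successor and a predecessor of $j$. Thus (a) follows by substitution, and (c) follows from $\one=(D_j^+)^\top\one+(D_j^-)^\top\one+f_j$. The first part of (b) holds because $E_j$ or $O_j$ is the identity.

For the second part, the elements of $Z_l$ and $Z_{l'}$ vanish outside the blocks $0,l,l'$. On these blocks they are, respectively,
\[
(A_l\zeta,\,-2\zeta,\,\zeta)\qquad\text{and}\qquad(B_l\zeta,\,\zeta,\,-2\zeta),\qquad\zeta\in\R^d .
\]
This settles the case $i,j\ne0$. On the first vector, $D_0^+$ equals $-\frac32A_l\zeta$. On the second, $D_0^++\frac13D_0^-$ equals $A_l\zeta$. Since $A_l$ is invertible, neither vector lies in $Z_0$ unless $\zeta=0$.
\end{proof}

Let $\Pi_j$ be the orthogonal projector onto $U_j$, and let $j(a)$ be the block containing the coordinate $a\in\{1,\dots,m\}$. Put $n=2m^2$, and index the coordinates of $\R^n$ by the triples $(a,b,\pm)$ with $1\le a,b\le m$. Define $G,H:\R^m\to\R^n$ by
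\[
(Gh)_{a,b,\pm}=h_a,\qquad(Hh)_{a,b,\pm}=\pm(\Pi_{j(a)}h)_b .
\]
Then $G^\top G=2m\Id$ and $G^\top H=0$. Consequently, the matrix
\[
M_0=\Id+\frac1{2m}\bigl(HG^\top-GH^\top-GG^\top\bigr)
\]
satisfies
\begin{equation}\label{M0}
M_0G=H,\qquad\ip{M_0x}x=\dist(x,\ran G)^2 .
\end{equation}
The two matrices of the reduction act on $x,y\in\R^n$ and $z\in\R$ by
\begin{equation}\label{M12}
M_1(x,y)=(M_0x+y,\ y),\qquad M_2(x,y,z)=\bigl(M_0x+y-z\one,\ y,\ \ip\one x\bigr).
\end{equation}
If the system is rational, they are rational and can be computed from it.

\begin{lemma}\label{l:P}
$M_0$ and $M_1$ are $P$-matrices.
\end{lemma}

\begin{proof}
Suppose that all the products $x_i(M_0x)_i$ are nonpositive. By \eqref{M0}, they all vanish, $x=Gh$ for some $h$, and $M_0x=Hh$. Therefore $\Pi_jh=0$, that is, $h\in Z_j$, for every $j$ with $h^j\ne0$. Lemma~\ref{l:Z}(b) gives $h=0$. Hence $M_0$ is a $P$-matrix. So is $M_1$, which is block triangular with diagonal blocks $M_0$ and $\Id$.
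\end{proof}

\subsection{Infinite Paths Obstruct Kernels}

\begin{lemma}\label{l:no}
If the system is immortal, every kernel of $M_1$ vanishes at some point $(x^*,0)$ with $x^*\in\R^n_+\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $(p_s)_{s\ge0}$ be an infinite $R$-path, and put $x_s=Gp_s$. For any sequence, write $\Delta x_s=x_{s+1}-x_s$. Consecutive points $x_s$ have disjoint supports. By \eqref{M0} and Lemma~\ref{l:Z}(a), the vector
\[
M_0(\Delta x_{s+1}-\Delta x_s)=H(p_{s+2}-2p_{s+1}+p_s)
\]
vanishes on the support of $x_{s+1}$. Hence, for any vectors $v_s$ whose supports are contained in those of $x_s$, the numbers $\mathcal E_s=\ip{M_0\Delta x_s}{v_s}$ satisfy
\begin{equation}\label{energy}
\mathcal E_{s+1}-\mathcal E_s=\ip{M_0\Delta x_s}{\Delta v_s}.
\end{equation}

Let $(v,v')$ be a kernel of $M_1$, and put $g(x)=v(x,0)$. By tangency, $v'(x,0)=0$. Suppose that $g$ has no zero on the compact set $GW$. The vectors $g_s=g(x_s)$ and $g_{s+1}$ have disjoint supports, so $\|\Delta g_s\|\ge\kappa$ for some $\kappa>0$ and all $s$. With $c=\max_{GW}\|g\|$ and $\eps>0$, set
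\[
y_s=\eps(c\one-g_s)\ge0,\qquad v_s=v(x_s,y_s),\qquad v'_s=v'(x_s,y_s).
\]
Inequality \eqref{pair} for $M_1$, at the points $(x_s,y_s)$ and $(x_{s+1},y_{s+1})$, reads
\[
\ip{M_0\Delta x_s}{\Delta v_s}\ge\eps\ip{\Delta g_s}{\Delta v_s+\Delta v'_s}.
\]
By uniform continuity on compact sets, $v_s+v_s'\to g_s$ uniformly in $s$ as $\eps\to0$. Fix $\eps$ so small that the right side is at least $\eps\kappa^2/2$ for every $s$. Tangency allows us to use \eqref{energy}, which gives $\mathcal E_s\to\infty$. This is impossible, since $(x_s)$ and $(v_s)$ are bounded. Thus $g$ vanishes at some $x^*\in GW$, and $x^*\neq0$.
\end{proof}

\subsection{Mortal Systems Produce Kernels}

We first turn mortality into a strongly monotone field on $\R^m_+$ whose values are constrained on the faces.

\begin{lemma}\label{l:field}
If the system is mortal, there are Lipschitz mappings $w^a:\R^m_+\to U_{j(a)}$, $1\le a\le m$, such that $w^a(p)=0$ whenever $p_a=0$, and $w=\sum_aw^a$ is strongly monotone.
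\end{lemma}

\begin{proof}
\emph{Step 1: a Lyapunov function.} Since $R$ is compact, arbitrarily long $R$-paths would give an infinite one by a diagonal argument. Choose $S$ such that no $R$-path has $S$ steps. Then
\[
\delta:=\min_{p_0,\dots,p_S\in W}\ \sum_{s<S}\dist\bigl((p_s,p_{s+1}),R\bigr)>0 .
\]
For $p\in W$, put
\[
\rho(p)=\sup\Bigl\{t-\frac S\delta\sum_{s<t}\dist\bigl((p_s,p_{s+1}),R\bigr):\ t\ge0,\ \ p_0,\dots,p_t\in W,\ \ p_t=p\Bigr\}.
\]
Grouping the steps $S$ at a time shows that $0\le\rho\le S$. The function $\rho$ is $(S/\delta)$-Lipschitz, as a finite-valued supremum of such functions. Appending a step gives
\begin{equation}\label{lyap}
\rho(p')\ge\rho(p)+1\qquad\text{for }(p,p')\in R .
\end{equation}

\emph{Step 2: the field on $W$.} For $\xi\in\Delta_d$, let $\phi(\xi)=\xi-\|\xi\|^2\one$. For $\xi,\eta\in\Delta_d$ we have
\[
\ip{\phi(\xi)}\xi=0,\qquad\ip{\phi(\xi)}\eta+\ip{\phi(\eta)}\xi=-\|\xi-\eta\|^2 .
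\]
Given $K>0$, define for $p=\iota_j\xi\in W_j$
\[
w(p)=(D_j^+)^\top\bigl(K\phi(O_j\xi)+\rho(p)\one\bigr)+(D_j^-)^\top\bigl(K\phi(E_j\xi)-\rho(p)\one\bigr)-f_j .
\]
Then $w$ is Lipschitz on $W$ and $w(W_j)\subset U_j$. Since the entry and exit matrices are stochastic, $\ip{w(p)}p=0$. For $p'=\iota_i\eta\in W_i$, it follows that
\begin{align*}
\ip{w(p)-w(p')}{p-p'}&=-\ip{w(p)}{p'}-\ip{w(p')}p\\
&=\begin{cases}
\frac K2\bigl(\|O_j(\xi-\eta)\|^2+\|E_j(\xi-\eta)\|^2\bigr),&i=j,\\[2pt]
K\|O_j\xi-E_i\eta\|^2+\rho(p')-\rho(p),&j\to i,\\[2pt]
2,&i\text{ far from }j .
\end{cases}
\end{align*}
The case $i\to j$ is symmetric. The first expression is at least $\frac K2\|p-p'\|^2$. In the second, \eqref{lyap} shows that $\|O_j\xi-E_i\eta\|$ is bounded away from zero on the compact set where $\rho(p')-\rho(p)\le\frac12$. So the second expression is at least $\frac12$ everywhere once $K$ is large. As $W$ is bounded, $w$ is then strongly monotone on $W$.

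\emph{Step 3: extension to the simplex.} For small $\lambda>0$, the mapping $\Id-\lambda w$ has Lipschitz constant less than $1$ on $W$. Applying Kirszbraun's theorem to it extends $w$ to a Lipschitz, strongly monotone field on $\Delta_m$.

\emph{Step 4: decomposition.} On $\Delta_m$, let
\[
t_j(p)=\ip\one{p^j},\qquad\sigma=\frac12\sum_{i\ne j}t_it_j,\qquad e=w-\sum_jt_j\Pi_jw,
\]
where the sum defining $\sigma$ runs over ordered pairs. The field $e$ is Lipschitz and vanishes on $W$. If $t_j(p)$ is the largest of the masses, then $\sigma(p)\ge(1-t_j(p))/|J|$ and $\dist(p,W_j)\le2(1-t_j(p))$. Hence $\|e\|\le C\sigma$.

By Lemma~\ref{l:Z}(b), $U_i+U_j=\R^m$ for $i\ne j$. Choose matrices $P_{ji}$ with $\ran P_{ji}\subset U_j$ and $P_{ji}+P_{ij}=\Id$. For $j=j(a)$, set
\[
w^a=p_a\Pi_jw+\sum_{i\in J\setminus\{j\}}\theta_{ai}P_{ji}e,\qquad\theta_{ai}=\frac{p_at_i}\sigma\in[0,1],
\]
with $\theta_{ai}=0$ where $\sigma=0$. The mapping $w^a$ takes values in $U_j$ and vanishes where $p_a=0$. Moreover, $\sum_aw^a=w$. For $\theta=\theta_{ai}$, both $\sigma$ and $\theta\sigma$ are polynomials, so
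\[
\sigma(p')\,|\theta(p)-\theta(p')|\le|\sigma(p)-\sigma(p')|+|(\theta\sigma)(p)-(\theta\sigma)(p')|\le C\|p-p'\| .
\]
Together with $\|e\|\le C\sigma$, this shows that $\theta e$ is Lipschitz. Hence so is $w^a$.

\emph{Step 5: extension to the orthant.} Extend each $w^a$ homogeneously; it remains Lipschitz. Let $p,p'\in\Delta_m$ and $t,t'\ge0$, and put $r_1=t\|p-p'\|$ and $r_2=|t-t'|$. Write $tp-t'p'=t(p-p')+(t-t')p'$, and split the values of $w$ in the same way. For some $\beta>0$, we obtain
\[
\ip{w(tp)-w(t'p')}{tp-t'p'}\ge\beta r_1^2-Cr_1r_2-Cr_2^2,\qquad\|tp-t'p'\|\le r_1+r_2 .
\]
Now add the linear mapping $p\mapsto K'p_a\one$ to each $w^a$, as Lemma~\ref{l:Z}(c) permits. This adds $K'r_2^2$ to the inner product, so the sum is strongly monotone for large $K'$.
\end{proof}

\begin{lemma}\label{l:yes}
If the system is mortal, $M_0$ has a strong kernel $v$ with $\ip\one{v(x)}=\ip\one x$ for all $x\in\R^n_+$.
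\end{lemma}

\begin{proof}
Take $w^a$ and $w$ from Lemma~\ref{l:field}, and let $\beta>0$ be a modulus of strong monotonicity of $w$. Define $\mu:\R^n_+\to\R^m_+$ and $u:\R^n_+\to\R^n$ by
\[
\mu_a(x)=\min_{b,\pm}x_{a,b,\pm},\qquad u_{a,b,\pm}(x)=\pm\tfrac12\,w^a_b(\mu(x)).
\]
The mapping $u$ is Lipschitz. It is tangent, because $x_{a,b,\pm}=0$ implies $\mu_a(x)=0$. Furthermore, $\ip\one u=0$ and
\[
H^\top u=\sum_a\Pi_{j(a)}w^a\circ\mu=w\circ\mu .
\]

Given $x,x'\in\R^n_+$, write $x-x'=Gh+r$ with $r\perp\ran G$. The definition of $\mu$ gives $\|\mu(x)-\mu(x')-h\|\le\|r\|$. By \eqref{M0},
\begin{align*}
\ip{M_0(x-x')}{u(x)-u(x')}&=\ip h{w(\mu(x))-w(\mu(x'))}+\ip{M_0r}{u(x)-u(x')}\\
&\ge\beta\|h\|^2-C\|r\|(\|h\|+\|r\|).
\end{align*}
For $v=\Id+\eps u$, the second identity in \eqref{M0} then yields
\[
\ip{M_0(x-x')}{v(x)-v(x')}\ge\|r\|^2+\eps\beta\|h\|^2-\eps C\|r\|(\|h\|+\|r\|).
\]
For small $\eps>0$, the right side is a positive definite form in $(\|h\|,\|r\|)$. Since $u$ is tangent and Lipschitz, $|u_i(x)|\le Cx_i$ for each coordinate $i$. Thus $v\ge0$ for small $\eps$, and Lemma~\ref{l:basic} completes the proof.
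\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{t:main}
There are an integer $n_0$ and an algorithm that assigns to each Turing machine an integer $P$-matrix $M_1$ of order $n_0$ and an integer matrix $M_2$ of order $n_0+1$, with the following properties for every $q$.
\begin{enumerate}
\item If the machine is mortal, then $F_{M_1}$ satisfies Assumption~A$'$ and $F_{M_2}$ satisfies Assumption~A. In both cases, $v$ can be taken to be a bi-Lipschitz homeomorphism of the whole space, and $\gamma>0$ is arbitrary.
\item If the machine is immortal, then $M_1$ has no injective kernel. Moreover, if $v$ is continuous and $(F_{M_2},v)$ is monotone, then $\gamma F_{M_2}+v$ is not injective for any $\gamma>0$.
\end{enumerate}
Consequently, each of the following problems is undecidable:
\begin{enumerate}[(a)]
\item whether an integer $P$-matrix $M$ of order $n_0$ satisfies $F_M=T\circ v$ for some monotone operator $T$ and some homeomorphism $v$;
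\item whether such a matrix has an injective kernel, whether it has a strong kernel, and whether $F_M$ satisfies Assumption~A$'$;
\item whether $F_M$ satisfies Assumption~A, for an integer matrix $M$ of order $n_0+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply \eqref{M12} to the system of Lemma~\ref{l:tm}. Then $m=6\cdot4561$ and $n_0=4m^2$ do not depend on the machine, and $M_1$ is a $P$-matrix by Lemma~\ref{l:P}. Multiplying a matrix by a positive number affects neither assertion, so denominators can be cleared at the end.

1. Let $v$ be given by Lemma~\ref{l:yes}, with modulus $\beta$ and Lipschitz constant $L$. For the mapping $(x,y)\mapsto(v(x),Ky)$, the left side of \eqref{pair} for $M_1$ is at least
\[
\beta\|x-x'\|^2-L\|x-x'\|\,\|y-y'\|+K\|y-y'\|^2 .
\]
So this mapping is a strong kernel of $M_1$ for large $K$. For $M_2$, take $(x,y,z)\mapsto(v(x),Ky,z)$. The additional terms in \eqref{pair} are
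\[
(z-z')\bigl(\ip\one{x-x'}-\ip\one{v(x)-v(x')}\bigr)=0,
\]
so this is a kernel of $M_2$. By Lemma~\ref{l:homeo} applied to $v$, both kernels are bi-Lipschitz and map each open face onto itself. Remark~\ref{r:warped} now gives the assertion.

2. Every kernel vanishes at the origin, so Lemma~\ref{l:no} shows that $M_1$ has no injective kernel.

Let $v$ be a kernel of $M_2$. By Lemma~\ref{l:basic}, its last component vanishes on the face $z=0$, and its other components form a kernel of $M_1$ there. Hence $v(x^*,0,0)=0$ for some nonzero $x^*\ge0$. Put $\bar x=(0,0,1)$. By Lemma~\ref{l:basic}, $v(\bar x)=c\bar x$ with $c\ge0$. Inequality \eqref{pair} at $\bar x$ and $(x^*,0,0)$ reads $-c\ip\one{x^*}\ge0$. Therefore $v(\bar x)=0=v(0)$. On the other hand, $q+(-\one,0,0)$ belongs to both $F_{M_2}(\bar x)$ and $F_{M_2}(0)$. Thus $\gamma F_{M_2}+v$ is not injective.

Each property in (a) and (b) implies the existence of an injective kernel. Hence each property in (a)--(c) holds for the corresponding matrix exactly when the machine is mortal. Theorem~\ref{t:hooper} finishes the proof.
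\end{proof}

\begin{corollary}
Among the integer $P$-matrices of order $n_0$, those having a strong kernel form a recursively enumerable set that is not recursive. On this set, no total computable function of $M$ bounds the level $\nu$ at which $(\mathbf{PLKS})$ stops. Nor does any such function bound the infimum of $L/\beta$ over all strong kernels with Lipschitz constant $L$ and modulus $\beta$.
\end{corollary}

\begin{proof}
Feasibility at each level is decidable by Tarski's theorem. The first two assertions therefore follow from Theorems~\ref{t:complete} and~\ref{t:main}.

For the last one, restrict a strong kernel of the matrix $M_1$ in \eqref{M12} to $y=0$. This gives a strong kernel $v$ of $M_0$ with the same constants. Apply \eqref{energy} along a finite $R$-path, with $v_s=v(x_s)$. Since $\|x_s\|^2\le2m$ and $1\le\|\Delta x_s\|^2\le4m$, we get
\[
\mathcal E_{s+1}-\mathcal E_s\ge\beta,\qquad|\mathcal E_s|\le4m\|M_0\|L .
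\]
Hence every $R$-path has at most $1+8m\|M_0\|L/\beta$ steps. The existence of an $R$-path of a given length is decided by finitely many linear programs. A computable bound on $L/\beta$ would thus decide mortality.
\end{proof}

\begin{remark}
Part (c) cannot be stated for $P$-matrices. For them, Assumption~A holds with $v=0$, although evaluating that warped resolvent is the same as solving \eqref{main}. This is the reason for introducing $M_2$.
\end{remark}

\section{Examples}

The first example can be checked by hand. The second applies the construction of Section~4 to a one-parameter family of systems.

\begin{example}\label{ex1}
Consider
\[
M=\begin{bmatrix}1&2&4\\0&1&2\\-2&0&1\end{bmatrix},\qquad
v(x)=\begin{bmatrix}x_1+2\min\{x_1,x_3\}\\2x_2\\3x_3-2\min\{x_1,x_3\}\end{bmatrix}.
\]
The mapping $v$ is tangent and nonnegative on $\R^3_+$. The form $\ip{Mh}{Dv(x)h}$ equals
\[
\begin{cases}
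(h_1+h_2+2h_3)^2+(h_2+2h_3)^2+h_3^2,&x_1>x_3,\\
(2h_1+h_2+h_3)^2+(h_1+h_2+h_3)^2+(h_3-h_1)^2+h_1^2,&x_1<x_3 .
\end{cases}
\]
Both forms are positive definite. Hence $v$ is a strong kernel of $M_\delta=M-\delta\Id$ for all small $\delta>0$, and the program in $(\mathbf{PLKS})$ is feasible at $\nu=1$.

However, $M_\delta$ has no nonzero linear kernel; in particular, it is not monotone. By Lemma~\ref{l:basic}, a linear kernel is a matrix $D=\operatorname{diag}(d_1,d_2,d_3)\ge0$ for which $Q(h)=\ip{M_\delta h}{Dh}$ is positive semidefinite. Such a form satisfies $Q(h+h')\le3Q(h)+3Q(h')$, whereas
\[
3Q(e_1-e_2)+3Q(e_2-e_3)-Q(e_1-e_3)=-\delta(2d_1+6d_2+2d_3).
\]
Therefore $D=0$.
\end{example}

\begin{example}
Identify $[0,1]$ with $\Delta_2$. For $\theta\in(0,1)$, consider the system with the two rules
\[
y\mapsto y+\theta\quad\text{on }[0,1-\theta],\qquad\qquad y\mapsto0\quad\text{on }[1-\theta/2,1].
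\]
An infinite run must use the second rule infinitely often. It therefore exists if and only if some integer multiple of $\theta$ lies in $[1-\theta/2,1]$.

Here $d=k=2$ and $m=10$, so \eqref{M12} gives a $P$-matrix $M_1(\theta)$ of order $400$ that depends semialgebraically on $\theta$. Lemmas~\ref{l:Z}--\ref{l:yes} do not use rationality. As in the proof of Theorem~\ref{t:main}, $M_1(\theta)$ has a strong kernel if the fractional part of $1/\theta$ exceeds $\frac12$, and it has no injective kernel otherwise.

The set of parameters of the first kind has infinitely many connected components. Hence, in order $400$, neither the matrices with a strong kernel nor those with an injective kernel form a semialgebraic set. No finite list of polynomial inequalities characterizes them, even with auxiliary variables and quantifiers.
\end{example}

\section{Conclusion and Perspectives}

For linear complementarity problems, the design problem raised in \cite{LMT} has a precise answer. A strong kernel can be computed whenever one exists, and it can be taken piecewise linear. Its existence is undecidable, as is the existence of a continuous kernel under either of the standard assumptions. No general procedure can therefore produce a kernel or correctly report that there is none, on any class of operators containing \eqref{main}.

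Several questions remain open. Our order $n_0$ is about $3\cdot10^9$, and we do not know the smallest order in which undecidability occurs. Theorem~\ref{t:complete} does not cover pairs that are merely monotone. Finally, it would be useful to find classes of matrices, beyond the diagonally stable ones, for which $(\mathbf{PLKS})$ stops early and the resulting warped resolvent is cheap to evaluate.

\begin{thebibliography}{99}\small

\bibitem{acl} S. Adly, M. G. Cojocaru, B. K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, \emph{J. Optim. Theory Appl.} 202 (2024).

\bibitem{BBP} G. P. Barker, A. Berman, R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, \emph{Linear Multilinear Algebra} 5 (1978), 249--256.

\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, \emph{J. Comput. System Sci.} 62 (2001), 442--462.

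\bibitem{bc} M. N. B\`ui, P. L. Combettes, Warped proximal iterations for monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.

\bibitem{CDR} R. Connelly, E. D. Demaine, G. Rote, Straightening polygonal arcs and convexifying polygonal cycles, \emph{Discrete Comput. Geom.} 30 (2003), 205--239.

\bibitem{CPS} R. W. Cottle, J.-S. Pang, R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{Coxson} G. E. Coxson, The $P$-matrix problem is co-NP-complete, \emph{Math. Program.} 64 (1994), 173--178.

\bibitem{CR} M.-O. Czarnecki, L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients, \emph{Trans. Amer. Math. Soc.} 358 (2006), 4467--4520.

\bibitem{GH} P. Giesl, S. Hafstein, Revised CPA method to compute Lyapunov functions for nonlinear systems, \emph{J. Math. Anal. Appl.} 410 (2014), 292--306.

\bibitem{Hooper} P. K. Hooper, The undecidability of the Turing machine immortality problem, \emph{J. Symbolic Logic} 31 (1966), 219--234.

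\bibitem{Kari} J. Kari, The tiling problem revisited, in \emph{Machines, Computations, and Universality}, Lecture Notes in Comput. Sci. 4664, Springer, 2007, 72--79.

\bibitem{LDT} B. K. Le, M. N. Dao, M. Th\'era, Solving non-monotone inclusions using monotonicity of pairs of operators, 2025.

\bibitem{LMT} B. K. Le, Z. Mazgouri, M. Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738.

\bibitem{LMT2} B. K. Le, Z. Mazgouri, M. Th\'era, Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem, arXiv:2609.27974.

\bibitem{LMoT} B. K. Le, B. S. Mordukhovich, M. Th\'era, Convergence and stability analysis of a generalized proximal point algorithm and its inexact version, arXiv:2608.01584.

\bibitem{QWC} H. Qu, Y. Wu, T. Chaffey, Splitting compositions of monotone operators, arXiv:2610.39480.

\bibitem{Rock} R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

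\bibitem{Sakos} I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, Exploiting hidden structures in non-convex games for convergence to Nash equilibrium, arXiv:2312.16609.

\end{thebibliography}

\end{document}
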